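# Learning-Rate-Robust Momentum in Games: Teams, Complex Phases, and Optimal Local Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a differentiable game, changing one player's learning rate can change which stationary points attract the optimizer. We determine when momentum can remove this dependence. We consider all constant-coefficient momentum methods with finitely many buffers and simultaneous updates, and we study linear stability in games where each pair of players is either cooperative or adversarial. A robust method exists if and only if the players split into mutually adversarial teams. Every robust method then attracts exactly the strict local Nash equilibria between the teams. With $m\ge2$ teams, complex momentum is necessary: each player needs an undamped momentum phase that its adversaries filter out, and these phases can be real for at most one team. Robust methods need $\Theta(m)$ buffers per player, and their optimal local convergence time at condition number $\kappa\ge8$ is $\Theta(\kappa+m\sqrt\kappa)$.

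## 1 Introduction

When gradient descent minimizes a single loss, every sufficiently small learning rate gives the same linearly stable points. Games such as GANs behave differently, and their players are often given separate learning rates [4]. Consider
$$\min_x\max_y\ -\tfrac12x^2+2xy-y^2 .$$
For small steps, gradient descent-ascent converges to the origin if the learning rate of $x$ is less than twice that of $y$. It diverges if the ratio exceeds two. Tuning the optimizer therefore changes what counts as a solution [5, 6].

Lorraine, Acuna, Vicol and Duvenaud [1] looked for a momentum method that uses one simultaneous gradient evaluation and works across mixtures of cooperation and competition. They introduced *recurrently linked momentum* and analyzed one special case, complex momentum. They left the rest of the family as an open problem and suggested giving the players different momentum parameters. Complex coefficients were a convenient choice in their work, but not a necessary one: optimistic gradient also solves bilinear games, and its buffers are real.

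We analyze the whole family under one requirement: lowering the players' learning rates, each by any factor, should not change which stationary points are attracting. This requirement mentions neither equilibria nor complex numbers. It nevertheless determines the admissible mixtures and the solution concept, and it forces complex momentum.

The reason is that a player's gradient mixes its own curvature with its opponents' reactions, whose speed depends on their learning rates. To separate the two, the player needs a frequency at which no opponent reacts. Real momentum coefficients provide only the frequencies $0$ and $\pi$, and all players already share frequency $0$.

### Contributions

All results concern local stability of the methods in (1) below.

- We identify the mixtures of cooperative and adversarial pairs that admit a robust optimizer, and we show that all robust optimizers attract the same points (Theorem 1).
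- We prove that robustness requires undamped complex momentum whenever there are adversaries (Theorem 2).
- We find the optimal convergence time and number of buffers of robust optimizers, up to absolute constants (Theorems 2 and 3).

## 2 Background

There are $n\ge2$ players. Player $k$ has parameters $\theta_k\in\mathbb R^{d_k}$, a $C^2$ loss $\mathcal L_k$, and gradient $g_k=\nabla_{\theta_k}\mathcal L_k$. A *momentum optimizer* gives this player $K_k$ buffers $\xi_k$ and applies the following update to every coordinate, for all players simultaneously:
$$\xi_k^{j+1}=B_k\xi_k^j-b_k\,g_k^j,\qquad \theta_k^{j+1}=\theta_k^j+\alpha_k^\top\xi_k^{j+1}.\tag{1}$$
Here $B_k\in\mathbb R^{K_k\times K_k}$ and $b_k,\alpha_k\in\mathbb R^{K_k}$ are arbitrary. This is the recurrently linked momentum of [1], with unrestricted weights for each player. It includes classical, Nesterov, negative [2] and aggregated [3] momentum, as well as optimistic gradient. A complex buffer with coefficient $\beta$ corresponds to a pair of eigenvalues $\beta,\bar\beta$ of $B_k$.

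Player $k$ responds to its gradients through the *filter*
$$H_k(z)=\frac{z}{z-1}\,\alpha_k^\top(zI-B_k)^{-1}b_k .$$

### 2.1 Game Formulations

At a stationary point, let $J$ be the Jacobian of the joint gradient $(g_1,\dots,g_n)$, with blocks $J_{kl}$. Each $J_{kk}$ is symmetric. Let $R(J)$ be the Jacobian of the update (1), and let $\rho$ denote the spectral radius. The optimizer *attracts* $J$ if $\rho(R(J))<1$, which gives local linear convergence. It *repels* $J$ if $\rho(R(J))>1$.

A *mixture* labels each pair of distinct players as
$$\textit{cooperative: } J_{lk}=J_{kl}^\top,\qquad\text{or}\qquad\textit{adversarial: } J_{lk}=-J_{kl}^\top .$$
For example, each pair may have an interaction term that enters their two losses with equal or with opposite signs. Two adversarial players cover all zero-sum games. If all pairs cooperate, the spectrum of $J$ is real. If all pairs are adversarial and every $J_{kk}=0$, it is imaginary. These are the two extremes studied in [1, 2].

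Fix a mixture and $L>0$. Let $\mathcal G_L$ be the set of Jacobians of that mixture with $\|J\|\le L$, in all dimensions $d_k\ge1$.

Multiplying player $k$'s learning rate by $\tau_k$ has the same effect on stability as replacing $J$ by
$$J_\tau=D_\tau^{1/2}JD_\tau^{1/2},\qquad D_\tau=\operatorname{diag}(\tau_kI_{d_k}).$$

**Definition.** An optimizer is *robust* on $\mathcal G_L$ if:

1. it attracts $cI$ for some $c\in(0,L]$;
2. for all $J\in\mathcal G_L$ and $\tau\in(0,1]^n$, it attracts $J_\tau$ if and only if it attracts $J$.

The first condition asks only that the players can minimize separate quadratics.

If cooperation is transitive, the players split into *teams*, with cooperative pairs inside teams and adversarial pairs between them. We call $J$ a *strict team equilibrium* if $J_{SS}\succ0$ for every team $S$. When each team is a single player, this is the usual second-order condition for a strict local Nash equilibrium.

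### 2.2 Limitations of Existing Methods

**First-order:** Gradient descent-ascent and optimistic gradient attract points that are not Nash equilibria [7, 8]. Separating the learning rates stabilizes strict Stackelberg equilibria, but the required ratio depends on the point [5, 6].

**Higher-order:** Curvature information can be used to exclude non-Nash points [8, 9, 10]. These works choose a solution concept and design a method for it. They do not say which concepts are attainable, or what all methods attaining one must have in common.

### 2.3 Arriving at a Robust Method

**Private phases:** Call a number $\beta$ with $|\beta|=1$ a *private phase* of player $k$ if it is a pole of $H_k$ and a zero of $H_l$ for every adversary $l$ of $k$. At that frequency the player resonates and its adversaries do not respond, so they cannot hide its negative curvature.

**Sharing the frequencies:** With $m$ teams, each gets a band of width about $1/m$. Inside its band a team faces a minimization problem, which can be accelerated. The adversarial part of the game is solved once, at the shared frequency $0$. This suggests a convergence time of $\kappa+m\sqrt\kappa$, which we prove is optimal.

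## 3 Robust Momentum

We state the results here and give the proofs in Appendix A.

### 3.1 Dynamics of Robust Momentum

**Theorem 1 (Classification).** *Fix a mixture of $n\ge2$ players and $L>0$.*

*(a) Some momentum optimizer is robust on $\mathcal G_L$ if and only if cooperation is transitive.*

*(b) In that case, a momentum optimizer is robust on $\mathcal G_L$ if and only if the elements of $\mathcal G_L$ that it attracts are exactly the strict team equilibria.*

In particular, one player who cooperates with two mutual adversaries rules out robustness, whatever the number of buffers.

**Theorem 2 (Complex momentum is necessary).** *Suppose there are $m\ge2$ teams and a momentum optimizer is robust on $\mathcal G_L$. Then every player $k$ has a private phase $\beta_k\ne1$, which is an eigenvalue of $B_k$. Outside at most one team, all private phases are non-real. Every player has $K_k\ge2m-3$ buffers.*

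**What does this rule out?** No optimizer whose matrices $B_k$ all have real spectrum is robust. Neither is one in which two adversaries use the same filter up to a learning rate. The complex momentum of [1] with $|\beta|<1$ is also excluded, because a private phase is undamped.

Theorem 1 also restricts the solution concepts that momentum can implement.

**Corollary 1.** *For two-player zero-sum games, no momentum optimizer attracts exactly the strict Stackelberg equilibria in $\mathcal G_L$, namely those $J$ with $J_{22}\succ0$ and $J_{11}+J_{12}J_{22}^{-1}J_{12}^\top\succ0$.*

Indeed, these conditions hold at $cI$ and are unchanged by $J\mapsto J_\tau$, so such an optimizer would be robust. But they also hold for the example in the introduction, scaled into $\mathcal G_L$, where $J_{11}<0$. This contradicts Theorem 1(b). The same argument excludes every rescaling-invariant concept that contains $cI$, other than strict Nash equilibrium.

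### 3.2 How Fast Can a Robust Method Be?

Let $\kappa=L/\mu$. Define the *convergence time* of an optimizer as
$$T=\sup\Big\{\frac1{1-\rho(R(J))}\ :\ J\in\mathcal G_L,\ \ J_{SS}\succeq\mu I\text{ for every team }S\Big\}.$$

**Theorem 3 (Optimal rate).** *There are absolute constants $c_1,c_2>0$ such that the following holds for every mixture with $m\ge2$ teams and every $\kappa\ge8$.*

*(a) Every momentum optimizer that is robust on $\mathcal G_L$ has $T\ge c_1(\kappa+m\sqrt\kappa)$.*

*(b) Some momentum optimizer with at most $18m+2$ buffers per player is robust on $\mathcal G_L$ and has $T\le c_2(\kappa+m\sqrt\kappa)$. It also repels every $J$ with $\|J\|\le L$ in which some team block is symmetric and has a negative eigenvalue, whatever the other blocks are.*

Without robustness, optimistic gradient achieves $T=O(\kappa)$ [23], which is optimal [22]. Robustness thus costs only a constant factor exactly when $m=O(\sqrt\kappa)$. When each player is its own team, the last sentence of (b) applies to all general-sum games with $\|J\|\le L$.

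### 3.3 Implementing the Optimal Method

Let $M=4m$. Give team $k$ the phase $\beta_k=\exp\big(2\pi i(m+k-1)/M\big)$, and let $\Gamma=\{\beta_k,\bar\beta_k:1\le k\le m\}$. Define
$$s_\beta=M\Big(\frac z\beta-1\Big),\qquad V(z)=\prod_{\beta\in\Gamma}\Big(\frac{s_\beta}{s_\beta+1}\Big)^3,\qquad F(\zeta)=\frac1M\sum_{j=0}^{M-1}\zeta^{-j}.$$
Every member of team $k$ uses the filter $\alpha h_k$, where
$$h_k(z)=\frac{V(z)}{V(1)}\Big(\frac1{z-1}+\frac Cz\Big)+\sum_{\beta\in\{\beta_k,\bar\beta_k\}}F(z/\beta)^3\,\frac{1+Cs_\beta}{s_\beta(s_\beta+\gamma)}.\tag{2}$$
Here $\alpha=\varepsilon_0/L$ and $\gamma=\sqrt{\alpha\mu}$. The absolute constants $C$ and $\varepsilon_0$ are chosen in Appendix A.6.

The first term is an optimistic gradient step with all private phases filtered out. The second is a Nesterov-type step [27], moved to the team's own phase.

The function $h_k$ is real rational, vanishes at infinity, and has degree at most $1+6m+4+3(M-1)=18m+2$. To obtain the form (1), take a minimal real realization of $\alpha(z-1)h_k(z)/z$. This uses at most $18m+2$ buffers.

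### 3.4 Scope and Limitations

Our results concern linearized dynamics with exact gradients. They give no global convergence guarantee and do not exclude cycles. The impossibility results and lower bounds do not cover alternating updates, extragradient, or time-varying coefficients.

Robustness also has a cost on bilinear games. These lie on the boundary of the set of strict equilibria, so every robust optimizer has spectral radius exactly one there. Finally, the constants in (2) are not optimized, and we report no experiments.

## 4 Related Work

**Stable points of game optimizers:** Particular methods are analyzed in [5, 6, 7, 11]. Recent algorithms select local minimax points using comparison oracles [12] or, for strict points in dimension $d$, using $d+2$ gradients per round [13]. They lie outside (1), so Corollary 1 does not apply to them.

**Uncoupled dynamics:** Hart and Mas-Colell [14] showed that uncoupled dynamics cannot reach Nash equilibria in every game. Toonsi and Shamma [15] use the model closest to ours. They show that linear higher-order gradient play can stabilize any given isolated, completely mixed equilibrium of a polymatrix game, but that no one such dynamics works for all games. We fix one optimizer and determine its entire attracted set.

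**Stability at all adjustment speeds:** This is a classical requirement on a fixed matrix in economics [16, 17]. The first step in proving Theorem 1 follows Metzler's idea [16] of sending some speeds to zero. Our team condition is Davis's clustering condition for complete signed graphs [20].

**Frequency-domain ideas:** The parameter-independent roots in our proofs are related to the fixed modes of decentralized control [18]. Extremum seeking gives players distinct probing frequencies in order to estimate gradients from payoffs [19]. Theorem 2 shows that a separation of frequencies is forced even when gradients are available.

**Optimal rates:** Complex analysis gives lower bounds for games in [21, 24]. Our use of the Schwarz–Pick lemma follows the gain-margin method [25], applied to minimization in [26]. The $\Omega(\kappa)$ term is known [22]. The $m\sqrt\kappa$ term comes from Theorem 2.

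## 5 Conclusion

We asked that the points attracted by a momentum optimizer be independent of the players' learning rates. For mixtures of cooperative and adversarial pairs, this is possible exactly when the players form teams, and the attracted points are then the strict team equilibria. With $m\ge2$ teams it requires complex momentum, and the best local convergence time is $\Theta(\kappa+m\sqrt\kappa)$. We leave open the corresponding classification for alternating and periodic updates.

## A Supporting Results

### A.1 The Characteristic Polynomial

Call a polynomial *stable* if all its roots lie in the open unit disc. Write $H_k=N_k/P_k$ in lowest terms with $P_k$ monic. Then $\deg N_k<\deg P_k$, and $(z-1)\det(zI-B_k)=U_kP_k$ for some polynomial $U_k$. Let $P$ and $N$ be block diagonal with blocks $P_kI_{d_k}$ and $N_kI_{d_k}$. The matrix determinant lemma gives
$$\det(zI-R(J))=\chi_J(z)\prod_kU_k(z)^{d_k},\qquad \chi_J=\det(P+NJ).$$
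The polynomial $\chi_J$ is monic. For fixed dimensions its degree is fixed, so its roots depend continuously on $J$. Also $\chi_{J_\tau}=\det(P+ND_\tau J)$.

For a robust optimizer we use the following facts.

- Each $U_k$ is stable, because $cI$ is attracted. So $J$ is attracted if and only if $\chi_J$ is stable, and $P_k(1)=0$.
- $P_k+aN_k$ is stable for $0<a\le c$, by rescaling $cI$. Hence $P_k$ has no root outside the closed unit disc.
- $N_k(1)>0$, because a stable monic real polynomial is positive at $1$.

Consequently $p_k=P_k/N_k$ is analytic near $1$, vanishes at $1$, and is positive on some interval $(1,z_1]$.

### A.2 How Stability Can Be Lost

**Lemma 1.** *Let $\chi(z,t)$ be a real polynomial in $z$ and $t=(t_1,\dots,t_q)$, monic in $z$. Suppose that for all $t$ in a nonempty open set $\mathcal U\subset\mathbb R^q$, the largest modulus of a root of $\chi(\cdot,t)$ is exactly $1$. Then $\chi$ has a polynomial factor $G(z,t)$, monic and of positive degree in $z$, whose roots all lie on the unit circle for every $t\in\overline{\mathcal U}$.*

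*Proof.* Let $\tilde\chi(z,t)=z^{\deg_z\chi}\chi(1/z,t)$. A root $z$ of $\chi$ on the unit circle is also a root of $\tilde\chi$, since $1/z=\bar z$. So the resultant of $\chi$ and $\tilde\chi$ in $z$ vanishes on $\mathcal U$, and hence identically.

Their monic greatest common divisor $G$ over $\mathbb R(t)$ therefore has positive degree. By Gauss's lemma, $G$ lies in $\mathbb R[z,t]$ and divides both polynomials there. For $t\in\overline{\mathcal U}$, the roots of $\chi$ have modulus at most $1$, and those of $\tilde\chi$ have modulus at least $1$. ∎

Call $J$ *regular* if every $J_{kk}\succ0$ and $\det J_{SS}\neq0$ for every nonempty set $S$ of players.

**Lemma 2.** *If a robust optimizer attracts the starting point of a continuous path of regular matrices in $\mathcal G_L$, it attracts the whole path.*

*Proof.* Otherwise let $J$ be the first point of the path that is not attracted. For each $\tau\in(0,1)^n$, robustness shows that $J_\tau$ is not attracted but is a limit of attracted matrices. Lemma 1 therefore applies to $\chi(z,\tau)=\det(P+ND_\tau J)$. Write $\chi=GG'$, with $G$ as in that lemma.

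We claim that $G$ does not depend on $\tau$. Fix $k$ and set $\tau_l=0$ for $l\ne k$. Then $\chi$ restricts to
$$\det(P_kI+\tau_kN_kJ_{kk})\prod_{l\ne k}P_l^{d_l}.\tag{3}$$
The first factor is stable for small $\tau_k>0$. For such $\tau_k$, the roots of the restricted $G$ thus lie in the fixed finite set of roots of $\prod_{l\neq k}P_l$. Since $G$ is monic, its restriction is independent of $\tau_k$.

Now (3) has degree exactly $d_k$ in $\tau_k$, so $G'$ has degree at least $d_k$ in $\tau_k$. The unrestricted $\chi$ has degree at most $d_k$ in $\tau_k$. Hence $G$ has degree zero in $\tau_k$, which proves the claim.

Let $\beta$ be a root of $G$, so that $\chi(\beta,\tau)=0$ for all $\tau$. Put $S=\{k:P_k(\beta)=0\}$ and let $\tau$ be the indicator vector of $S$. The matrix $P(\beta)+N(\beta)D_\tau J$ is block triangular, so
$$0=\chi(\beta,\tau)=\det J_{SS}\prod_{k\in S}N_k(\beta)^{d_k}\prod_{k\notin S}P_k(\beta)^{d_k},$$
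where an empty determinant equals $1$. No factor vanishes, because $J$ is regular and $P_k,N_k$ are coprime. This is a contradiction. ∎

### A.3 Proof of Theorem 1

**Part (b).** Being a strict team equilibrium is invariant under $J\mapsto J_\tau$, and $LI$ is one. So an optimizer that attracts exactly these matrices is robust.

Conversely, suppose a robust optimizer attracts $J\in\mathcal G_L$, and let $S$ be a team. Let $\tau$ equal $t\in(0,1]$ on $S$ and tend to zero elsewhere. By robustness and continuity, $\det(P_{SS}+tN_{SS}J_{SS})$ has no root outside the closed unit disc.

Suppose $J_{SS}$ has a negative eigenvalue. Then so does the symmetric matrix $\operatorname{diag}(p_k(z)I)_{k\in S}+tJ_{SS}$ at $z=1$. For small $t$, this matrix is positive definite at $z=z_1$. It is therefore singular at some $z\in(1,z_1)$, a contradiction. Thus $J_{SS}\succeq0$.

The matrix $J/2$ is attracted, and so is $J/2-\varepsilon I\in\mathcal G_L$ for small $\varepsilon>0$. Applying the same conclusion to it gives $J_{SS}\succ0$.

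Finally, a strict team equilibrium satisfies $J+J^\top\succ0$, so it is regular. The segment joining it to $cI$ consists of strict team equilibria in $\mathcal G_L$. By Lemma 2 it is attracted.

**Part (a).** With one team, gradient descent with step size $1/L$ attracts exactly the positive definite elements of $\mathcal G_L$. With $m\ge2$ teams, Appendix A.6 constructs a robust optimizer.

Now suppose that cooperation is not transitive and that a robust optimizer exists. Relabel the players so that $2$ cooperates with $1$ and $3$, while $1$ and $3$ are adversaries. Put $\varepsilon=c/4$. For $t\in[0,1]$ and non-real $w$ with $|w|\le\varepsilon$, consider
$$Z_t=\begin{pmatrix}3\varepsilon/2&t\varepsilon&tw\\ t\varepsilon&\varepsilon&t\varepsilon\\ -t\bar w&t\varepsilon&3\varepsilon/2\end{pmatrix}.$$
Replace each entry $x+iy$ by $\left(\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right)$, and give every other player an uncoupled block $\varepsilon$. This defines $J_t\in\mathcal G_L$. Its block for the first three players is similar to $Z_t\oplus\bar Z_t$, by a change of basis within each player.

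The proper principal minors of $Z_t$ are positive. Also $\det Z_0>0$ and $\Im\det Z_t=2t^3\varepsilon^2\,\Im w$. So every $J_t$ is regular. Since $J_0$ is attracted, Lemma 2 shows that $J_1$ is attracted.

We choose $w$ to contradict this. Define
$$Y=\frac{\varepsilon^2}{\varepsilon+p_2},\qquad X=\Big(p_1+\frac{3\varepsilon}2-Y\Big)\Big(p_3+\frac{3\varepsilon}2-Y\Big)-Y^2 .$$
Write $w=u+iv$. Taking the Schur complement of the middle entry shows that, for $z$ near $1$, the matrix $\operatorname{diag}(p_1,p_2,p_3)+Z_1$ is singular exactly when
$$X(z)+u^2+v^2+2iv\,Y(z)=0.\tag{4}$$
We have $Y(1)=\varepsilon$ and $X(1)=-3\varepsilon^2/4$. The rational function $X$ is nonconstant, because it has a pole at infinity. So there are points $z_0$ arbitrarily close to $1$ with $|z_0|>1$ and $X(z_0)\notin\mathbb R$. At such a point, (4) is solved by
$$v=-\frac{\Im X}{2\Re Y}\neq0,\qquad u^2=-\Re X-v^2+2v\,\Im Y .$$
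As $z_0\to1$, we have $v\to0$ and $u^2\to3\varepsilon^2/4$. Hence $w$ is admissible when $z_0$ is close enough to $1$. Then $\chi_{J_1}(z_0)=0$, so $J_1$ is not attracted. ∎

### A.4 Proof of Theorem 2

Fix a player $k$, let $\mathcal A$ be its set of adversaries, and give every player dimension one.

For each $l\ne k$, choose $a_l\in(0,c/2]$ so that the stable polynomial $Q_l=P_l+a_lN_l$ does not divide $N_kN_l$. This is possible because different values of $a_l$ give coprime nonconstant polynomials.

Set $J_{kk}=0$ and $J_{ll}=a_l$. For $l\in\mathcal A$, set $J_{kl}=-J_{lk}=\sqrt{t_l}$, and let all other entries be zero. For small positive $t_l$, this matrix is not a strict team equilibrium, but it is a limit of strict team equilibria in $\mathcal G_L$. By Theorem 1(b), the largest modulus of a root of $\chi_J$ is $1$. Removing the stable factors of $k$'s teammates leaves
$$\chi(z,t)=P_k\prod_{l\in\mathcal A}Q_l+\sum_{l\in\mathcal A}t_l\,N_kN_l\prod_{l'\in\mathcal A\setminus\{l\}}Q_{l'}.\tag{5}$$
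Factor $\chi=GG'$ by Lemma 1. Since $\chi$ has total degree one in $t$, one of the two factors is independent of $t$.

Suppose it is $G'$. The roots of $G(\cdot,0)$ lie on the unit circle, so setting $t=0$ shows that $\prod_{l\in\mathcal A} Q_l$ divides $G'$. But $G'$ also divides the coefficient of each $t_l$ in (5). Then $Q_l$ divides $N_kN_l$, contrary to our choice.

So $G$ is independent of $t$. Any root $\beta$ of $G$ lies on the unit circle and annihilates every coefficient in (5). Since $Q_l(\beta)\neq0$, we get $P_k(\beta)=0$. Then $N_k(\beta)\ne0$, and so $N_l(\beta)=0$ for all $l\in\mathcal A$. Thus $\beta$ is a private phase. It differs from $1$ because $N_l(1)>0$, so it is an eigenvalue of $B_k$.

Private phases from different teams are neither equal nor conjugate, since otherwise some real filter would have a pole and a zero at the same point. Hence at most one team has the private phase $-1$, the only real possibility.

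It follows that $N_k$ has at least $2(m-1)-1$ distinct roots. Therefore $K_k+1\ge\deg P_k\ge2m-2$. ∎

### A.5 Proof of Theorem 3(a)

Rescale so that $L=1$ and $\mu=1/\kappa$. Let $\rho\in(0,1)$ be any upper bound on the spectral radii in the definition of $T$. It suffices to bound $T'=1/(1-\rho)$ from below.

The coordinate $u=\rho/z$ maps $\mathcal D=\{|z|>\rho\}\cup\{\infty\}$ onto the unit disc. If $G$ is analytic on $\mathcal D$ and avoids $(-\infty,0]$, then $\sqrt G$ has positive real part. In this coordinate, the Schwarz–Pick lemma gives
$$\Big|\frac{G(u)}{G(u')}\Big|^{1/2}\le\frac{1+t}{1-t}\le\frac{4|1-\bar uu'|^2}{(1-|u|^2)(1-|u'|^2)},\qquad t=\frac{|u-u'|}{|1-\bar uu'|}.\tag{6}$$

Choose one player from each team. By Theorem 2, each has a private phase with argument in $(0,\pi]$. Two of these phases, say those of players $1$ and $2$, satisfy $|\beta_1-\beta_2|\le2\pi/m$.

Give these two players the block $\left(\begin{smallmatrix}a_1&b\\-b&a_2\end{smallmatrix}\right)$, and give all other players uncoupled blocks $\mu$. For $a_1,a_2\in[\mu,\frac12]$ and $0\le b\le\frac12$, we obtain
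$$(P_1+a_1N_1)(P_2+a_2N_2)+b^2N_1N_2\ne0\qquad\text{for }|z|>\rho.\tag{7}$$

**The term $\kappa$.** Let $y_k=N_k/(P_k+\mu N_k)$. By (7), the function $G=1+y_1y_2/4$ is analytic on $\mathcal D$ and avoids $(-\infty,0]$. It equals $1$ at $z=\infty$ and $1+\kappa^2/4$ at $z=1$. So (6) gives $\kappa/2\le(1+\rho)/(1-\rho)$, and $T'\ge\kappa/4$.

**The term $m\sqrt\kappa$.** Put $\eta=\frac12-\mu$ and $x_k=\eta N_k/(P_k+N_k/2)$. Apply (7) with $a_1=\frac12-\lambda\eta$, $a_2=\frac12$ and $b\in\{0,\eta\}$. This gives
$$1-\lambda x_1\ne0,\qquad 1+x_1x_2-\lambda x_1\ne0\qquad(0\le\lambda\le1).$$
The same holds with the players exchanged. Hence
$$G_1=1-x_1,\qquad G_2=1-x_2,\qquad G_3=1-\frac{x_1}{1+x_1x_2}$$
are analytic on $\mathcal D$ and avoid $(-\infty,0]$. Because the phases are private,
$$G_1(\beta_1)=G_3(\beta_1)=G_2(\beta_2)=2\mu,\qquad G_1(\beta_2)=1 .$$

First apply (6) to $G_1$ at the points $u_k=\rho/\beta_k$. Since $\sqrt{\kappa/2}\ge2$, we get $t\ge1/3$. On the other hand, $t\le|\beta_1-\beta_2|/(1-\rho^2)\le2\pi T'/m$. So $1-\rho\le19/m$.

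Next consider $u_0=(1-1/m)/\beta_1$. At this point some $|G_j|$ is at least $1/8$. Indeed, if $|G_1|,|G_2|<1/8$, then $|x_1|\le72/64$ and $|1+x_1x_2|\ge111/64$, so $|G_3|>1/3$. For $k=1,2$,
$$|1-\bar u_ku_0|\le(1-\rho)+\frac1m+\frac{2\pi}m\le\frac{27}m .$$
Apply (6) to this $G_j$, at $u_0$ and at the point $u_k$ where it equals $2\mu$. We get
$$\frac{\sqrt\kappa}4\le4\Big(\frac{27}m\Big)^2mT'.$$
Thus $T'\ge m\sqrt\kappa/11664$. ∎

### A.6 Proof of Theorem 3(b)

Treat each team as a single player, with diagonal block $A_k$. For the realization in Section 3.3, $U_k$ is $1$ or $z$, so only the roots of $\chi_J$ matter. Let
$$\Omega=\Big\{|z|\ge1-\frac1{2M}\Big\},\qquad r=\frac1{4C}.$$

**Lemma 3.** *There is an absolute constant $C_1$ such that the following holds for all $C\ge1$ and $0<\gamma\le r/2$.*

*(i) Let $\beta\in\{\beta_k,\bar\beta_k\}$ and $s=s_\beta$. On $|s|\le r$,*
$$h_k=\frac{1+Cs+e(s)}{s(s+\gamma)},\qquad |e(s)|\le C_1|s|,\qquad |h_l|\le C_1C|s|^3\quad(l\ne k),$$
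*where $e$ is analytic.*

*(ii) For $z\in\Omega$ with $0<|z-1|\le r$, we have $\big|h_k-\frac1{z-1}-C\big|\le C_1$.*

*(iii) On the part of $\Omega$ outside all these discs, $|h_k|\le C_1C^2$.*

*Proof.* All implied constants below are absolute. The points of $\Gamma$ are distinct $M$-th roots of unity with nonpositive real part, and any two satisfy $M|\beta-\beta'|\ge4$.

The Möbius map $s_\beta/(s_\beta+1)$ sends $\Omega$ into the disc whose diameter is the real segment from $-1$ to $(4M-1)/(4M-3)$. So it is bounded by $1+1/M$ on $\Omega$. Any subproduct of the $3M/2$ factors of $V$ is therefore bounded by $e^{3/2}$ there. Also $|z|^{-j}\le2$ on $\Omega$ for $0\le j\le M$, so $|F(z/\beta)|\le2$. These bounds give (iii), because $|s_\beta+\gamma|\ge|s_\beta|/2$ when $|s_\beta|\ge r$.

For (i), note that the disc $|s|\le1/2$ lies in $\Omega$. Schwarz's lemma gives $F(z/\beta)=1+O(|s|)$, and $F(z/\beta')=O(|s|)$ for $\beta'\in\Gamma\setminus\{\beta\}$. Moreover $V=O(|s|^3)$ and $|s_{\beta'}|\ge3$. So in every team's filter, each term other than the summand indexed by $\beta$ is $O(C|s|^3)$. Since $C|s|\le1/4$, (i) follows.

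For (ii), each factor of $V$ is within $2/M$ of $1$ on the disc $|z-1|\le1/2$, so $|V|\le e^3$ there. Pairing conjugate factors and using $\Re\beta\le0$ gives $V(1)\ge1$. Hence $V(z)/V(1)=1+O(|z-1|)$, and the first term of (2) is $\frac1{z-1}+C+O(1)$. On $\Omega$ we have $|1-z^{-M}|\le2M|z-1|$, so
$$F(z/\beta)=\frac{1-z^{-M}}{M(1-\beta/z)}=O(|z-1|).$$
The remaining terms of (2) are thus $O(C|z-1|^3)=O(1)$. ∎

Fix $C=\max(104,4C_1)$. Then fix $\varepsilon_0=\alpha L>0$ so that
$$20\varepsilon_0<r^2,\qquad \varepsilon_0C_1C^2\le\tfrac12 .$$
In particular, $\gamma\le\sqrt{\varepsilon_0}\le r/2$. By Lemma 3(iii), the matrix $I+\alpha\operatorname{diag}(h_kI)J$ is invertible on $\Omega$ outside the discs. It remains to locate the roots of $\chi_J$ inside them.

**Near $1$.** Suppose $J\in\mathcal G_L$ and every $A_k\succeq\mu'I$ with $\mu'>0$. Then $J$ is invertible, so $\chi_J(1)\ne0$. At a root $z$ in the region of Lemma 3(ii), there is $v\ne0$ with $v_k=-\alpha h_kw_k$, where $w=Jv\neq0$. The inequality $\Re(v^*Jv)\ge\mu'\|v\|^2$ becomes
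$$\sum_k\big(\Re h_k+\alpha\mu'|h_k|^2\big)\|w_k\|^2\le0 .$$
Lemma 3(ii) and the identity $\Re\frac1{z-1}=\frac{|z|^2-1}{2|z-1|^2}-\frac12$ give
$$\Re h_k>\frac{|z|^2-1}{2|z-1|^2},\qquad |h_k|\ge\frac1{2|z-1|}.$$
Therefore
$$|z|^2<1-\alpha\mu'/2.\tag{8}$$

**Near a private phase.** Here we assume only that $\|J\|\le L$ and that $A_k$ is symmetric. Let the subscript $-$ denote the other teams. On the disc of Lemma 3(i), eliminating those teams shows that $\chi_J$ is a nonvanishing analytic multiple of $\det W(s)$, where
$$W(s)=s(s+\gamma)I+\big(1+Cs+e(s)\big)\big(\alpha A_k+E(s)\big),$$
$$E=-\alpha^2J_{k-}(I+\alpha h_-J_{--})^{-1}h_-J_{-k}.$$
We have $\|E(s)\|\le2\varepsilon_0^2C_1C|s|^3\le|s|^3$ and $|Cs+e(s)|\le\frac12$.

Suppose $W(s)v=0$ with $\|v\|=1$. Put $a=\alpha v^*A_kv\in[-\varepsilon_0,\varepsilon_0]$ and $\Lambda=\gamma+Ca$. Then
$$s^2+\Lambda s+a=\delta,\qquad|\delta|\le C_1|a||s|+2|s|^3.\tag{9}$$
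Since $2C|a|\le\sqrt{|a|}$, this implies $|s|^2/2\le(\gamma+\sqrt{|a|})|s|+|a|$. Hence
$$|s|^2\le8\gamma^2+12|a|<r^2.\tag{10}$$

*Positive curvature.* If $a>0$, then $s\ne0$. By (10), $|s|^2+a\le\Lambda/8$, and consequently $|\delta/s|\le\Lambda/2$. Dividing (9) by $s$ and taking real parts gives
$$-\Re s\ge\frac{\Lambda|s|^2}{2(|s|^2+a)}\ge4|s|^2.\tag{11}$$
So $|z|^2=|1+s/M|^2\le1+\Re s/M<1$.

If in addition $A_k\succeq\mu I$, then $a\ge\gamma^2$. Now (9) gives $a\le2|s|^2+2\sqrt a\,|s|$, which forces $|s|^2\ge a/9$. By (11), $-\Re s\ge\gamma/20$, so
$$|z|^2\le1-\frac{\gamma}{20M}.\tag{12}$$

*Zero curvature.* If $A_k$ is singular, so is $W(0)$. Then $\beta$ is a root of $\chi_J$, and $J$ is not attracted.

*Negative curvature.* Suppose $A_k$ has a negative eigenvalue. For $\lambda\in[0,1]$, define $W_\lambda$ by replacing $(e,E)$ with $(\lambda e,\lambda E)$. The estimates (9)–(11) apply to every $W_\lambda$. We show that $W_\lambda$ is invertible on the boundary of
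$$\mathcal H=\{\Re s>0,\ \varepsilon<|s|<r\}$$
for all sufficiently small $\varepsilon>0$.

- On $|s|=r$, this follows from (10).
- At $s=i\nu\ne0$, (11) excludes a null vector with $a>0$. If $a\le0$, the real part of (9) gives $|a|+\nu^2\le C_1|a||\nu|+2|\nu|^3$. This is impossible for $0<|\nu|\le r$.
- For small $s\neq0$, the normal matrix $s(s+\gamma)I+(1+Cs+\lambda e)\alpha A_k$ has all eigenvalues of modulus at least $\gamma|s|/2$, uniformly in $\lambda$. It differs from $W_\lambda$ by at most $2|s|^3$ in norm.

By the argument principle, the number of zeros of $\det W_\lambda$ in $\mathcal H$ does not depend on $\lambda$. At $\lambda=0$, the determinant has a factor $s^2+(\gamma+Ca)s+a$ with $-\varepsilon_0\le a<0$. This factor is negative at $0$ and positive at $r$, so it has a root in $\mathcal H$ when $\varepsilon$ is small. Hence $\det W$ has a zero with $\Re s>0$. There $|z|>1$, so $J$ is repelled.

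**Conclusion.** Within $\mathcal G_L$, the optimizer attracts exactly the strict team equilibria, so it is robust. If every $A_k\succeq\mu I$, then (8), (12) and the definition of $\Omega$ give
$$1-\rho(R(J))\ge\min\Big\{\frac{\alpha\mu}4,\ \frac{\gamma}{40M},\ \frac1{2M}\Big\}.$$
Since $\alpha\mu=\varepsilon_0/\kappa$, $\gamma=\sqrt{\varepsilon_0/\kappa}$ and $M=4m$, we obtain $T=O(\kappa+m\sqrt\kappa)$. ∎
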